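# Less is Enough: Training Rough Kernel Machines at the Cost of Evaluating Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study label-dependent subsampling for kernel methods with an arbitrary convex loss. For the Laplace kernel, Matérn kernels of order less than one, and deep ReLU neural tangent kernels, we give an incremental algorithm that runs in time $\tilde O(nmd)$ on $n$ points in $\mathbb R^d$. It selects $\tilde O(m)$ centers that do as well as the best subsample of size $m$. No spectral or distributional condition is needed, and the accuracy and the separation of the points enter only through logarithms. Consequently, a support vector machine with $s$ support vectors can be trained to high precision in time $\tilde O(nsd)$ and nearly linear memory, for any regularization parameter. This is the cost of evaluating the solution on the training set, and it is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis. The main tool is a dimension-free, one-sided extension theorem for Hölder functions.

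## 1 Introduction

A kernel predictor with $m$ centers can be evaluated on $n$ training points using $nm$ kernel evaluations. Finding the predictor is usually much more expensive. Nyström methods [1, 2] reduce the cost by restricting the centers to a subsample. Rudi, Camoriano and Rosasco [3] proved that, for the square loss, random centers retain optimal learning rates. They proposed to treat $m$ as a regularization parameter that also sets the computational budget, and explored its values incrementally in time $O(nm^2+m^3)$.

This paper asks how far that principle can be taken, and has two goals. The first is to train a kernel machine with any convex loss, to high precision, at a cost proportional to $n$ times the number of centers in its solution. The second is to compete, given a budget $m$, with the best of the $\binom nm$ subsamples. We reach both goals for a class of rough kernels, on every data set and in every dimension.

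Known guarantees depend on the spectrum of the kernel matrix or on the amount of regularization. For the square loss, preconditioning lowers the Nyström cost to $\tilde O(nm+m^3)$ once the centers capture the effective dimension [4, 5]. Positive definite systems with $k$ large eigenvalues can be solved in time $\tilde O(n^2+k^\omega)$ [6]. For other convex losses, Nyström methods have statistical guarantees [7], but the optimization problem is no longer a linear system. The bounds for sequential minimal optimization (SMO) and dual coordinate ascent are polynomial in the inverse regularization parameter or involve data-dependent condition numbers [8–11]. Fast interior point methods use a low rank factorization [12]. Bottou and Lin [13] noted that merely checking a solution with $s$ support vectors takes $ns$ kernel evaluations. We know of no earlier training algorithm proved to match this cost for a standard kernel in arbitrary dimension.

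Greedy selection of centers also has a long history [15, 16]. General comparisons with the best $m$ centers lose a factor equal to a restricted condition number [17, 18], which can be arbitrarily large for kernel matrices. For general dictionaries, a polylogarithmic loss in sparsity cannot be achieved in polynomial time, under a standard complexity assumption [19]. Our main technical contribution is a structural property of rough kernels that removes the condition number from both problems.

Section 2 describes the setting, Section 3 states the results, and Section 4 gives the algorithm. Proofs are in the appendices.

## 2 Supervised learning with convex losses and subsampling

Let $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, and write $[n]=\{1,\dots,n\}$. Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and put $K_x=K(x,\cdot)$. We consider
$$
\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ \sum_{i=1}^n\ell_i(f(x_i))+\tfrac12\|f\|_{\mathcal H}^2, \tag{1}
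$$
where each $\ell_i$ is convex. Penalized empirical risk minimization with loss $\ell$ and parameter $\lambda$ corresponds to $\ell_i=\ell(y_i,\cdot)/(2\lambda n)$. Infinite values are allowed, so hard margin classification and interpolation are included.

For $\alpha\in\mathbb R^n$, let $f_\alpha=\sum_i\alpha_iK_{x_i}$. The dual objective is
$$
F(\alpha)=\tfrac12\alpha^\top K_n\alpha+\sum_{i=1}^n\ell_i^*(-\alpha_i),
$$
where $K_n$ is the kernel matrix and $\ell_i^*$ is the convex conjugate. Under the assumptions below, $K_n$ is positive definite and $\ell_i^*(0)=0$. Thus $F$ has a unique minimizer $\hat\alpha$, we have $\hat f=f_{\hat\alpha}$, and
$$
\tfrac12\|f_\alpha-\hat f\|_{\mathcal H}^2\le F(\alpha)-F(\hat\alpha). \tag{2}
$$

**Subsamples.** By Fenchel duality, training on $J\subseteq[n]$ alone gives the value
$$
V(J):=\min_{f\in\mathcal H}\Big\{\sum_{i\in J}\ell_i(f(x_i))+\tfrac12\|f\|_{\mathcal H}^2\Big\}=-\min_{\operatorname{supp}\alpha\subseteq J}F(\alpha). \tag{3}
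$$
Let $V_m=\max_{|J|\le m}V(J)$, so that $V_n$ is the value of (1). By (2), the predictor trained on $J$ is within squared distance $2(V_n-V(J))$ of $\hat f$. We therefore call a subsample attaining $V_m$ a *best subsample* of size $m$.

**Support vectors.** Let $s=\max(1,|\operatorname{supp}\hat\alpha|)$. Then $V_s=V_n$.

## 3 Theoretical analysis

We use three assumptions. The first concerns the losses.

**Assumption 1.** Each $\ell_i:\mathbb R\to[0,\infty]$ is closed and convex, with $\inf\ell_i=0$.

We count arithmetic operations on real numbers, including roots and floors, and charge $O(d)$ for a kernel evaluation. The losses are accessed through two one-dimensional operations, described in Section 4 and counted at unit cost. These have closed forms for the hinge, squared hinge, absolute, quantile, Huber, insensitive and square losses, and for interval constraints.

**Assumption 2.** We are given $\Phi\ge2$ such that $|x_i-x_j|\ge1/\Phi$ for $i\ne j$.

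Repeated inputs can be merged by adding their losses and subtracting a constant. Only $\log\Phi$ appears in the bounds. A kernel bandwidth is absorbed by rescaling the inputs.

The last assumption is the substantive one.

**Assumption 3 (Rough kernel).** There are $\nu\in(0,1)$ and $c_K>0$ such that
$$
\|K_x\|_{\mathcal H}\le1,\qquad \|K_x-K_{x'}\|_{\mathcal H}\le\min(1,|x-x'|)^\nu,
$$
and $K-c_KK^{(\nu)}$ is a positive semidefinite kernel, where
$$
K^{(\nu)}(x,x')=\int_1^\infty e^{-a|x-x'|^2}a^{-1-\nu}\,da .
$$

In words, $K$ contains Gaussians of all small widths, in the amount that its modulus of continuity permits. After multiplication by a constant, the following kernels satisfy the assumption with $c_K$ independent of $d$ (Appendix E):

- the Laplace kernel $e^{-|x-x'|}$, with $\nu=1/2$;
- the Matérn kernel of order $\nu<1$, and the kernel $e^{-|x-x'|^{2\nu}}$;
- the ReLU neural tangent kernel on the sphere, with any fixed number of hidden layers that is at least two.

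The notation $\tilde O$ hides constants depending on $\nu$ and $c_K$. It also hides powers of $\log n$, $\log\Phi$, $\log(1/\epsilon)$ and $\log(1/\delta)$, with exponents depending only on $\nu$.

### 3.1 Main results

Fix $\epsilon,\delta\in(0,1/2]$ and a known positive number $G\ge V_n$.

**Theorem 1.** *Under Assumptions 1–3, for every $m\in[n]$, Algorithm 1 runs in time $\tilde O(nmd)$ and uses $\tilde O(n)$ memory in addition to the data. It returns a set $J$ of size $\tilde O(m)$ and coefficients $\alpha$ supported on $J$. With probability at least $1-\delta$,*
$$
V(J)\ge-F(\alpha)\ge V_m-\epsilon G,\qquad \tfrac12\|f_\alpha-\hat f\|_{\mathcal H}^2\le V_n-V_m+\epsilon G .
$$

The two goals of the introduction follow.

**Corollary 1 (Training at the cost of evaluation).** *Under Assumptions 1–3, there is an algorithm, not given $s$, that uses $\tilde O(n)$ additional memory and, with probability at least $1-\delta$, stops in time $\tilde O(nsd)$ and returns $\alpha$ with $\frac12\|f_\alpha-\hat f\|_{\mathcal H}^2\le\epsilon G$.*

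Let $P_J$ be the orthogonal projection onto the Nyström space $\mathcal H_J=\operatorname{span}\{K_{x_i}:i\in J\}$.

**Corollary 2 (Nearly best Nyström centers).** *Under Assumptions 2 and 3, let $f\in\mathcal H$ have norm at most one. From its values at the $x_i$, in time $\tilde O(nmd)$, one can compute $\alpha$ with $\tilde O(m)$ nonzero entries such that, with probability at least $1-\delta$,*
$$
\|f-f_\alpha\|_{\mathcal H}^2\le\min_{|J|\le m}\|f-P_Jf\|_{\mathcal H}^2+\epsilon .
$$

Several remarks are in order.

First, no eigenvalue or effective dimension appears. If $\ell_i(y_i)=0$ for some $y\in[-1,1]^n$, as for the hinge loss, we may take $G=\tilde O(n\Phi^{2\nu})$ by Appendix D. The regularization parameter then affects the cost of a given absolute accuracy only through $s$. For any finite losses, $G=1+\sum_i\ell_i(0)$ is admissible. Since $s\le n$, every problem of the form (1) is solved in time $\tilde O(n^2d)$, including those with inequality constraints.

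Second, the product $ns$ is essentially optimal. The next result adapts a reduction of Backurs, Indyk and Schmidt [14].

**Proposition 1.** *Assume the randomized Strong Exponential Time Hypothesis, and fix $a\in(0,1)$ and $\xi>0$. Consider (1) with the Laplace kernel and constraints $|f(x_i)-y_i|\le w$. No word RAM algorithm computes $\alpha$ with $\|f_\alpha-\hat f\|_{\mathcal H}\le\epsilon$ and runs in time $n^{1+a-\xi}\operatorname{poly}(d,\log(1/\epsilon))$ whenever $s\le n^a$. This holds even when the input numbers have polylogarithmic length.*

Third, Corollary 2 applies to the Nyström least squares estimator of [3]. Let $C_n$ be the empirical covariance operator, and let $\hat f$ be the ridge solution with parameter $\lambda$. Restricting to $\mathcal H_J$ increases the penalized empirical risk by
$$
\operatorname{gap}(J)=\min_{f\in\mathcal H_J}\|(C_n+\lambda I)^{1/2}(f-\hat f)\|_{\mathcal H}^2\ \ge\ \lambda\|\hat f-P_J\hat f\|_{\mathcal H}^2 .
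$$
Leverage score sampling provides $J_0$ with $\|C_n^{1/2}(I-P_{J_0})\|^2\le\lambda$ [5]. For such a set, $\operatorname{gap}(J\cup J_0)\le2\lambda\|\hat f-P_J\hat f\|_{\mathcal H}^2$. The centers $J$ obtained by applying Corollary 2 to $\hat f/\|\hat f\|_{\mathcal H}$ therefore satisfy
$$
\operatorname{gap}(J\cup J_0)\le2\min_{|J'|\le m}\operatorname{gap}(J')+2\epsilon\lambda\|\hat f\|_{\mathcal H}^2 .
$$

Finally, the results have limits. They do not cover the Gaussian kernel $e^{-|x-x'|^2/2}$. For that kernel, the Gram matrix of the functions $(K_{\tau z_i}-K_0)/\tau$ tends to that of arbitrary vectors $z_i$ as $\tau\to0$, so general dictionaries reappear. Our logarithmic factors are large and have not been optimized. We do not analyze rounding errors or report experiments.

### 3.2 Proof sketch and the link with computational regularization

For $w\in\mathbb R^n$, let $\|w\|_*=(w^\top K_n^{-1}w)^{1/2}$. This is the least norm of a function in $\mathcal H$ with values $w$ at the data points. The analysis rests on the following result.

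**Theorem 2 (One-sided extension).** *Under Assumptions 2 and 3, let $u\in[0,1]^n$ satisfy $|u_i-u_j|\le|x_i-x_j|^\nu$. For every $A\subseteq[n]$ there is $w\in\mathbb R^n$ such that*
$$
0\le w\le u,\qquad w=u\ \text{ on }A,\qquad \|w\|_*^2\le\Lambda|A| .
$$
*Here $\Lambda=C(\log n)^{\nu(2-\nu)/(1-\nu)}\log^2\Phi\ge1$, and $C$ depends only on $\nu$ and $c_K$.*

The algorithm transfers dual mass between data points. When no transfer decreases $F$ appreciably, the optimality conditions hold approximately after a Hölder continuous perturbation of the predictions. Theorem 2 bounds the norm of that perturbation, and hence the suboptimality.

Taking $A=[n]$ would give $\tilde O(n)$ updates. To obtain $\tilde O(m)$, we let $A$ consist of the points of the best subsample that have not yet been selected. The inequality $0\le w\le u$ ensures that correcting those points does little harm at the selected ones.

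For $A=[n]$, the dual form of Theorem 2 bounds a transportation distance between atomic measures by their kernel distance. Related estimates are known in terms of separation [21] or for measures with smooth densities [22]. Our proof follows the coarse-to-fine pattern of multilevel interpolation [23]. Its building blocks live under the graph of a Gaussian density, and act as dimension-free substitutes for Euclidean balls; compare [24].

Corollary 1 gives a form of computational regularization for the full estimator. If $\hat\alpha_i=0$, deleting example $i$ leaves $\hat f$ unchanged, and $\ell_i(\hat f(x_i))=0$. This is the classical argument showing that at most a fraction $s/n$ of the examples have positive leave-one-out loss. The same number $s$ now also controls the training time.

## 4 Incremental updates

The algorithm combines the pair updates of SMO [8, 9] with approximate subdifferentials, as in monotropic programming [25].

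**Cells.** Add an index $0$ whose feature vector is $K_{x_0}:=0$. Transfers to this index represent changes of a single coefficient. Define a metric on $\{0,\dots,n\}$ by
$$
\varrho(i,j)=\min(1,|x_i-x_j|)^\nu,\qquad \varrho(0,i)=1\qquad(i,j\ge1).
$$
Then $\|K_{x_i}-K_{x_j}\|_{\mathcal H}\le\varrho(i,j)$. Lemma 2 constructs subsets $Q\subseteq\{0,\dots,n\}$, called cells, and numbers $\varrho_Q>0$ with three properties:

- **(C1)** The $\varrho$-diameter of $Q$ is at most $\varrho_Q$.
- **(C2)** Any $i\ne j$ lie in a common cell with $\varrho_Q\le S\varrho(i,j)$.
- **(C3)** Each index lies in at most $H$ cells.

Here $S,H\ge1$ are polylogarithmic. Put $\Theta=21S^2\Lambda+4H$. For the Laplace kernel, $\Theta=O(\log^3(n/\delta)\log^2\Phi)$.

**Intervals.** Given $\alpha$ with $F(\alpha)<\infty$, let $g=K_n\alpha$ and
$$
\psi_i(t)=g_it+\ell_i^*(-\alpha_i-t)-\ell_i^*(-\alpha_i),\qquad \psi_0=0 .
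$$
Then
$$
F(\alpha+\Delta)-F(\alpha)=\sum_i\psi_i(\Delta_i)+\tfrac12\Delta^\top K_n\Delta. \tag{4}
$$
For $i\ge1$, the conjugate is $\psi_i^*(p)=\ell_i(g_i-p)+\ell_i^*(-\alpha_i)+\alpha_i(g_i-p)$. Its infimum is $-\psi_i(0)=0$. Thus, for $\eta>0$,
$$
I_i(\eta)=\{p:\psi_i^*(p)\le\eta\}
$$
is a nonempty closed interval. Its endpoints $a_i(\eta)\le b_i(\eta)$ may be infinite, and $I_0(\eta)=\{0\}$.

The two operations on the losses are:

1. Compute $I_i(\eta)$.
2. Given $p\notin I_i(\eta)$, find $t$ with $pt-\psi_i(t)>\eta$.

**Violations.** For a nonempty set $\Gamma$ of indices, put
$$
a_\Gamma(\eta)=\min_{i\in\Gamma}a_i(\eta/|\Gamma|),\qquad b_\Gamma(\eta)=\max_{i\in\Gamma}b_i(\eta/|\Gamma|).
$$
A *violation at level $\eta$* is a cell $Q$ together with sets $\Gamma^-,\Gamma^+\subseteq Q$ such that
$$
a_{\Gamma^-}(\eta)-b_{\Gamma^+}(\eta)>\sqrt\eta\,\varrho_Q . \tag{5}
$$
Lemma 3 turns a violation into an explicit update that decreases $F$ by at least $\eta/2$.

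Given the selected set $J$, a level $\eta$ and a power of two $R$, we use two kinds of violation.

- An **outer violation** has level $\eta$. Each of its two sets is either an arbitrary singleton or a subset of $J$ with size in $\{2,4,\dots,R\}$.
- An **inner violation** has level $\eta/R$. Both sets are singletons in $J\cup\{0\}$.

Thus a new center is admitted only in return for a large decrease. The larger sets let several selected points, each with little mass to give, jointly supply a new one.

> **Algorithm 1: Incremental training.**
>
> **Input:** the data, the losses, and $m,\epsilon,\delta,G$.
>
> 1. Build the cells. Set $\alpha=0$, $g=0$ and $J=\emptyset$.
> 2. Set $T=\lceil\log_2(1/\epsilon)\rceil$. Let $R$ be the least power of two with $R\ge8\Theta T$, and set $N=\lceil4\Theta m\log_2(2R)\rceil$.
> 3. For each phase $k=0,\dots,T-1$, set $\eta=2^{-k}G/N$ and repeat:
>    - Find an outer or inner violation. End the phase if there is none.
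>    - Apply the update of Lemma 3, update $g$, and add the indices involved, other than $0$, to $J$.
>    - End the phase if it has made $N$ outer updates or $RN$ inner updates.
> 4. Return $J$ and $\alpha$.

## References

1. A. Smola, B. Schölkopf. Sparse greedy matrix approximation for machine learning. ICML, 2000.
2. C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. NIPS, 2000.
3. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NIPS, 2015.
4. A. Rudi, L. Carratino, L. Rosasco. FALKON: An optimal large scale kernel method. NIPS, 2017.
5. C. Musco, C. Musco. Recursive sampling for the Nyström method. NIPS, 2017.
6. M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
7. A. Della Vecchia, E. De Vito, J. Mourtada, L. Rosasco. The Nyström method for convex loss functions. JMLR, 2024.
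8. J. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*, 1999.
9. R.-E. Fan, P.-H. Chen, C.-J. Lin. Working set selection using second order information for training support vector machines. JMLR, 2005.
10. N. List, H. U. Simon. General polynomial time decomposition algorithms. JMLR, 2007.
11. S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 2013.
12. Y. Gu, Z. Song, L. Zhang. Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735.
13. L. Bottou, C.-J. Lin. Support vector machine solvers. In *Large-Scale Kernel Machines*, 2007.
14. A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. arXiv:1704.02958.
15. A. Smola, P. Bartlett. Sparse greedy Gaussian process regression. NIPS, 2000.
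16. T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. Constr. Approx., 2023.
17. B. K. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.
18. S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
19. D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT, 2015.
20. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
21. K. Ball. Eigenvalues of Euclidean distance matrices. J. Approx. Theory, 1992.
22. T. Vayer, R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423.
23. M. Floater, A. Iske. Multistep scattered data interpolation using compactly supported radial basis functions. J. Comput. Appl. Math., 1996.
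24. T. Gneiting. Radial positive definite functions generated by Euclid's hat. J. Multivariate Anal., 1999.
25. R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.
26. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
27. T. M. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.
28. E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc., 1934.

## A Preliminary definitions

Let $\gamma_\sigma$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\sigma^2I$. Equip $\Omega=[1,2]\times\mathbb R^d\times(0,\infty)$ with Lebesgue measure. For a scale $0<t\le1/6$, define
$$
\varphi_x^t(\tau,z,v)=\log_+\frac{\gamma_{\tau t}(z-x)}{v},\qquad B_x^t=\{\varphi_x^t>0\},
$$
where $\log_+=\max(\log,0)$.

**Lemma 1.** *Write $r=|x-x'|$.*

*(a) $|B_x^t|=\int\varphi_x^t=1$ and $\|\varphi_x^t\|_2^2=2$.*

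*(b) $|B_x^t\cap B_{x'}^t|\le e^{-r^2/(32t^2)}$.*

*(c) $\|\varphi_x^t-\varphi_{x'}^t\|_2\le r/t$.*

*(d) For $c\in L^2(\Omega)$, the vector $w_i=\int c\,\varphi^t_{x_i}$ satisfies $\|w\|_*\le\sqrt{3/c_K}\,t^{-\nu}\|c\|_2$.*

*Proof.* Part (a) follows from $\int_0^h\log^k(h/v)\,dv=k!\,h$.

Completing the square gives, for complex $\theta$,
$$
\int\gamma_\sigma(z-x)^{1-\theta}\gamma_\sigma(z-x')^\theta\,dz=e^{-\theta(1-\theta)r^2/(2\sigma^2)} . \tag{6}
$$
Part (b) follows from $\min(h,h')\le\sqrt{hh'}$ and (6), with $\theta=1/2$ and $\sigma\le2t$.

For $h,h'>0$, put $y=\log(h'/h)$ and $q(\xi)=\frac14+\xi^2$. Direct integration and the Fourier transform of $q^{-2}$ give
$$
\int_0^\infty\log_+\frac hv\,\log_+\frac{h'}v\,dv=\sqrt{hh'}\,(2+|y|)e^{-|y|/2}=\sqrt{hh'}\int_{\mathbb R}\frac{e^{i\xi y}}{q(\xi)^2}\frac{d\xi}{2\pi}.
$$
Using (6) with $\theta=\frac12+i\xi$, we obtain
$$
k_t(x,x'):=\int\varphi_x^t\varphi_{x'}^t=\int_{\mathbb R}\int_1^2\exp\Big(-\frac{q(\xi)r^2}{2\tau^2t^2}\Big)\,d\tau\,\frac{d\xi}{2\pi q(\xi)^2}. \tag{7}
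$$
We have $\int q^{-1}\frac{d\xi}{2\pi}=1$ and $\int q^{-2}\frac{d\xi}{2\pi}=2$. Applying $1-e^{-a}\le a$ in (7) gives $2k_t(x,x)-2k_t(x,x')\le r^2/t^2$, which is (c).

For (d), fix $\xi$ and substitute $a=q/(2\tau^2t^2)$. On the resulting range, $1\le a\le q/t^2$. Hence
$$
|d\tau|\le\frac{da}a\le q^\nu t^{-2\nu}a^{-1-\nu}\,da .
$$
Gaussian kernels are positive semidefinite, and $q^{\nu-2}\le q^{-1}+q^{-2}$. Therefore
$$
k_t\preceq3t^{-2\nu}K^{(\nu)}\preceq(3/c_K)t^{-2\nu}K .
$$
For every $\Delta\in\mathbb R^n$, it follows that
$$
|\Delta^\top w|\le\|c\|_2\Big\|\sum_i\Delta_i\varphi_{x_i}^t\Big\|_2\le\sqrt{3/c_K}\,t^{-\nu}\|c\|_2\,(\Delta^\top K_n\Delta)^{1/2}.
$$
Taking $\Delta=K_n^{-1}w$ proves (d). ∎

## B Proof of the extension theorem

We represent $u$ by the functions $\varphi^t$, with nonnegative coefficients of size about $t^\nu$. We then discard the coefficients that do not affect $A$.

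**Parameters.** Set
$$
\kappa=C_\nu\sqrt{\log n},\qquad b=(13\kappa)^{1/(1-\nu)},\qquad \zeta=\sqrt n\,e^{-\kappa^2/64},\qquad t_k=b^{-k}/6 .
$$
Choose $C_\nu$ so large that $\kappa\ge3$ and $\sqrt2\,\zeta b^\nu\le1/4$ for all $n\ge2$. Let $L$ be the first integer with $\kappa t_L<1/\Phi$. Since $b\ge\kappa$, we have $L=O(\log\Phi)$.

Write $\varphi_i^k=\varphi_{x_i}^{t_k}$, $B_i^k=B_{x_i}^{t_k}$ and $X_k(\omega)=\{i:\omega\in B_i^k\}$. Call $\omega\in B_i^k$ *bad for $i$* if $X_k(\omega)$ contains some $j$ with $|x_j-x_i|>\kappa t_k$. By Lemma 1(b), the set of such $\omega$ has measure at most $\zeta^2$.

**Construction.** Let $u^0=u$. For $0\le k<L$, define
$$
c_k(\omega)=\min_{i\in X_k(\omega)}u_i^k,\qquad w_i^k=\int c_k\varphi_i^k,\qquad u^{k+1}=u^k-w^k,
$$
with $c_k(\omega)=0$ when $X_k(\omega)$ is empty. Since $c_k\le u_i^k$ on $B_i^k$ and $\int\varphi_i^k=1$, induction gives $c_k\ge0$ and $0\le w^k\le u^k$.

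**Size of the residuals.** Put
$$
M_k=\max_iu_i^k,\qquad D_k=\max_{|x_i-x_j|\le2\kappa t_k}|u_i^k-u_j^k|,\qquad E_k=D_k+\zeta M_k .
$$
Suppose $|x_i-x_j|\le\kappa t_k$, allowing $i=j$. If $\omega\in B_j^k$ is not bad for $j$, all points of $X_k(\omega)$ are within $2\kappa t_k$ of $x_i$, so $|c_k(\omega)-u_i^k|\le D_k$. If $\omega$ is bad, this difference is at most $M_k$. Thus
$$
\|c_k-u_i^k\|_{L^2(B_j^k)}\le E_k .
$$
We have $u_i^{k+1}=\int(u_i^k-c_k)\varphi_i^k$ and $w_i^k-w_j^k=\int(c_k-u_i^k)(\varphi_i^k-\varphi_j^k)$. Cauchy–Schwarz and Lemma 1(a, c) therefore give
$$
M_{k+1}\le\sqrt2E_k,\qquad |w_i^k-w_j^k|\le\sqrt2E_k\frac{|x_i-x_j|}{t_k}\quad\text{if }|x_i-x_j|\le\kappa t_k . \tag{8}
$$

For $h<k$ we have $2\kappa t_k\le\kappa t_h$. Applying (8) to $u^k=u-\sum_{h<k}w^h$ yields
$$
D_k\le(2\kappa t_k)^\nu+2\sqrt2\,\kappa\sum_{h<k}E_h\frac{t_k}{t_h}.
$$
Let $e_k=E_k/(2\kappa t_k)^\nu$. Then $e_0\le1+\zeta\le2$, and for $1\le k\le L$,
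$$
e_k\le1+2\sqrt2\,\kappa\sum_{h<k}(13\kappa)^{-(k-h)}e_h+\sqrt2\,\zeta b^\nu e_{k-1}\le1+\tfrac12\max_{h<k}e_h .
$$
So $e_k\le2$ for all $k$. Together with (8) and $M_0\le1$, this gives
$$
M_k\le3(2\kappa b\,t_k)^\nu\qquad(0\le k\le L).
$$

**The last scale.** If $\omega\in B_i^L$ is not bad for $i$, then $X_L(\omega)=\{i\}$, because $\kappa t_L<1/\Phi$. Hence
$$
\pi_i:=\int_{\{X_L=\{i\}\}}\varphi_i^L\ \ge\ 1-\sqrt2\,\zeta\ \ge\ 3/4 .
$$
Set $c_L=u_i^L/\pi_i$ on $\{X_L=\{i\}\}$ for each $i$, and $c_L=0$ elsewhere. Then $\int c_L\varphi_i^L=u_i^L$. We have shown that
$$
u_i=\sum_{k=0}^L\int c_k\varphi_i^k,\qquad 0\le c_k\le4(2\kappa b\,t_k)^\nu .
$$

**Localization.** Let $U_k=\bigcup_{i\in A}B_i^k$, so that $|U_k|\le|A|$. Define
$$
w_i=\sum_{k=0}^L\int_{U_k}c_k\varphi_i^k .
$$
The integrands are nonnegative, so $0\le w\le u$. For $i\in A$, the function $\varphi_i^k$ vanishes outside $U_k$, so $w_i=u_i$. Finally, Lemma 1(d) gives
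$$
\|w\|_*\le4(L+1)\sqrt{3/c_K}\,(2\kappa b)^\nu\sqrt{|A|}.
$$
Since $(\kappa b)^{2\nu}=O\big((\log n)^{\nu(2-\nu)/(1-\nu)}\big)$, Theorem 2 follows. ∎

## C Analysis of the incremental algorithm

The cells come from a standard use of random projections [26] and shifted grids [27].

**Lemma 2 (Cells).** *In time $\tilde O(nd)$ one can construct cells satisfying (C3) and, with probability at least $1-\delta$, also (C1) and (C2). The parameters are $S=O(\log^{3\nu/2}(n/\delta))$ and $H=O(\log(n/\delta)\log\Phi)$.*

*Proof.* A suitably scaled Gaussian matrix $\Pi$ with $q=O(\log(n/\delta))$ rows satisfies
$$
|x_i-x_j|\le|\Pi x_i-\Pi x_j|\le2|x_i-x_j|
$$
for all pairs, with probability at least $1-\delta$.

For each $r=2^{-k}\in[1/\Phi,1]$, take $q+1$ grids of half-open cubes of side $2r(q+1)$. Shift them by $2rh(1,\dots,1)$, for $h=0,\dots,q$. The indices whose projections fall in one cube form a cell, with $\varrho_Q=(2r(q+1)^{3/2})^\nu$. Add the cell $\{0,\dots,n\}$ with $\varrho_Q=1$. The nonempty cells are found by sorting, and (C1) and (C3) are immediate.

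The added cell handles all pairs with $\varrho(i,j)=1$. For any other pair, choose $r$ with $r/2<|x_i-x_j|\le r$. Each projected coordinate differs by at most $2r$, so it separates the pair in at most one of the $q+1$ grids. Some grid does not separate the pair. This proves (C2) with $S=(4(q+1)^{3/2})^\nu$. ∎

From now on, assume that (C1)–(C3) hold.

**Lemma 3 (Descent).** *Given a violation at level $\eta$, one can decrease $F$ by at least $\eta/2$ by changing only coefficients in $\Gamma^-\cup\Gamma^+$. The update takes $O(|\Gamma^-|+|\Gamma^+|)$ operations to compute.*

*Proof.* The intervals of one index at different levels intersect, so (5) forces $\Gamma^-$ and $\Gamma^+$ to be disjoint. Choose $p^-<a_{\Gamma^-}(\eta)$ and $p^+>b_{\Gamma^+}(\eta)$ with $p^--p^+=\sqrt\eta\,\varrho_Q$. For $i\in\Gamma^\pm$, find $t_i$ such that
$$
\psi_i(t_i)<p^\pm t_i-\eta/|\Gamma^\pm| .
$$
Every $p\in I_i(\eta/|\Gamma^\pm|)$ satisfies $\psi_i(t_i)\ge pt_i-\eta/|\Gamma^\pm|$, so $(p^\pm-p)t_i>0$. Thus $t_i>0$ on $\Gamma^+$ and $t_i<0$ on $\Gamma^-$.

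Put $\mu^\pm=\sum_{i\in\Gamma^\pm}|t_i|$ and $\mu=\min(\mu^-,\mu^+,\sqrt\eta/\varrho_Q)$. The update is $\Delta_i=t_i\mu/\mu^\pm$ on $\Gamma^\pm$. The coordinate $0$ has no effect and is discarded. By convexity and $\psi_i(0)=0$,
$$
\sum_i\psi_i(\Delta_i)\le-\sqrt\eta\,\varrho_Q\mu-\eta\mu/\mu^--\eta\mu/\mu^+ .
$$
The function $f_\Delta$ is $\mu$ times a difference of two convex combinations of feature vectors in $Q$. Hence $\|f_\Delta\|_{\mathcal H}\le\mu\varrho_Q\le\sqrt\eta$. By (4), the decrease in $F$ is at least
$$
\tfrac12\sqrt\eta\,\varrho_Q\mu+\eta\mu/\min(\mu^-,\mu^+).
$$
This is at least $\eta/2$, whichever term attains the minimum defining $\mu$. ∎

The next lemma is the key step. It charges only a small amount for each center already selected.

**Lemma 4 (Certificate).** *Suppose that $\operatorname{supp}\alpha\subseteq J$ and that there is no outer or inner violation. For any $\beta\in\mathbb R^n$, with $A=\operatorname{supp}\beta\setminus J$,*
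$$
F(\alpha)-F(\beta)\le\Theta\eta\Big(\frac{|J|}R+|A|\log_2(2R)\Big).
$$

*Proof.* Put $Z=J\cup A$, $\eta'=\eta/R$, $\theta=S\sqrt\eta$ and $\theta'=S\sqrt{\eta'}$. Apply $\psi_i(\Delta_i)\ge p_i\Delta_i-\psi_i^*(p_i)$ in (4), with $\Delta=\beta-\alpha$. Since $\Delta$ is supported on $Z$, every $p\in\mathbb R^n$ satisfies
$$
F(\alpha)-F(\beta)\le\sum_{i\in Z}\psi_i^*(p_i)+\tfrac12\|p\|_*^2 . \tag{9}
$$
We construct a suitable $p$. By (C2) and the absence of violations between singletons,
$$
\begin{aligned}
a_j(\eta)-b_i(\eta)&\le\theta\varrho(i,j)&&\text{for all }i,j,\\
a_j(\eta')-b_i(\eta')&\le\theta'\varrho(i,j)&&\text{for }i,j\in J\cup\{0\}.
\end{aligned} \tag{10}
$$

**The selected points.** Use McShane's formula [28] to define
$$
v_i=\max_{j\in J\cup\{0\}}\big(a_j(\eta')-\theta'\varrho(i,j)\big),\qquad 0\le i\le n .
$$
This vector is finite and $\theta'$-Lipschitz for $\varrho$. By (10), $v_i\in I_i(\eta')$ for $i\in J\cup\{0\}$. In particular $v_0=0$, so $|v_i|\le\theta'$ for all $i$.

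**The missing points.** Define
$$
u_i^+=\Big[\max_{j\in A}\big(a_j(\eta)-v_j-2\theta\varrho(i,j)\big)\Big]_+,\qquad
u_i^-=\Big[\max_{j\in A}\big(v_j-b_j(\eta)-2\theta\varrho(i,j)\big)\Big]_+ ,
$$
with $u^\pm=0$ if $A$ is empty. Both vectors are $2\theta$-Lipschitz. Since $\theta'\le\theta$, choosing a maximizer gives
$$
\begin{aligned}
u_i^+>0&\ \Longrightarrow\ v_i+u_i^+\le a_j(\eta)-\theta\varrho(i,j)\le b_i(\eta)&&\text{for some }j\in A,\\
u_i^->0&\ \Longrightarrow\ v_i-u_i^-\ge b_{j'}(\eta)+\theta\varrho(i,j')\ge a_i(\eta)&&\text{for some }j'\in A .
\end{aligned} \tag{11}
$$
If both were positive, subtraction would give $u_i^++u_i^-\le a_j(\eta)-b_{j'}(\eta)-\theta\varrho(j,j')\le0$. So at most one is positive.

At $i=0$, (11) forces $u_0^\pm=0$, and hence $u^\pm\le2\theta$ everywhere. For $i\in A$, the term $j=i$ gives $v_i+u_i^+\ge a_i(\eta)$ and $v_i-u_i^-\le b_i(\eta)$. Together with (11), this shows that
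$$
v_i+u_i^+-u_i^-\in I_i(\eta)\qquad(i\in A). \tag{12}
$$

**The norm of $p$.** Apply Theorem 2, with the set $Z$, to the positive and negative parts of $v/\theta'$. This gives $\tilde v$ equal to $v$ on $Z$, with $\|\tilde v\|_*\le2\theta'\sqrt{\Lambda|Z|}$.

Apply it also, with the set $A$, to $u^\pm/(2\theta)$. This gives $0\le w^\pm\le u^\pm$, with $w^\pm=u^\pm$ on $A$ and $\|w^\pm\|_*\le2\theta\sqrt{\Lambda|A|}$. For $p=\tilde v+w^+-w^-$, we obtain
$$
\tfrac12\|p\|_*^2\le4S^2\Lambda\eta'|Z|+16S^2\Lambda\eta|A| . \tag{13}
$$

**The sum in (9).** By (12), the indices in $A$ contribute at most $\eta|A|$. The indices in $J$ with $\psi_i^*(p_i)\le\eta'$ contribute at most $\eta'|J|$. Every other $i\in J$ has $p_i\ne v_i$.

Consider those with $p_i>v_i$. For each of them, $u_i^+>0$ and $p_i\le v_i+u_i^+$. By (11) and (C2), we can assign $i$ to a cell $Q$ that contains $i$, meets $A$, and satisfies
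$$
p_i\le\bar a_Q-\sqrt\eta\,\varrho_Q,\qquad\text{where }\bar a_Q=\max_{j\in A\cap Q}a_j(\eta).
$$
Let $r(i)$ be the least $r\in\{1,2,4,\dots,R\}$ with $\psi_i^*(p_i)>\eta/r$. The interval $I_i(\eta/r(i))$ contains $v_i$ but not $p_i$, so
$$
b_i(\eta/r(i))<p_i\le\bar a_Q-\sqrt\eta\,\varrho_Q .
$$
Suppose that $r$ indices assigned to $Q$ had $r(i)=r$. Together with the singleton attaining $\bar a_Q$, they would form an outer violation. Hence there are fewer than $r$ such indices.

In particular $r(i)\ne1$, and minimality gives $\psi_i^*(p_i)\le2\eta/r(i)$. Each pair $(Q,r)$ therefore contributes at most $2\eta$. At most $H|A|$ cells meet $A$, and $r$ takes $\log_2R$ values. The indices with $p_i<v_i$ are treated symmetrically. Thus
$$
\sum_{i\in Z}\psi_i^*(p_i)\le\eta'|J|+\eta|A|+4H\eta|A|\log_2R .
$$
Combining this with (9) and (13) gives
$$
F(\alpha)-F(\beta)\le5S^2\Lambda\eta'|J|+(21S^2\Lambda+4H\log_2R)\,\eta|A|,
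$$
which implies the claim. ∎

## D Proofs of the main results

**Proof of Theorem 1.** By (3), there is $\beta$ with at most $m$ nonzero entries and $F(\beta)=-V_m$. Only outer updates enlarge $J$, and each adds at most two indices. Thus $|J|\le2NT$ throughout.

Put $G_k=2^{-k}G$. We show by induction that $F(\alpha)-F(\beta)\le G_k$ after $k$ phases. This holds for $k=0$, since $F(0)=0$ and $V_m\le G$.

In phase $k$ we have $\eta=G_k/N$. If the phase makes $N$ outer updates or $RN$ inner updates, Lemma 3 shows that $F$ decreases by at least $G_k/2$. Otherwise it ends without a violation, and Lemma 4 gives
$$
F(\alpha)-F(\beta)\le G_k\Big(\frac{2\Theta T}R+\frac{\Theta m\log_2(2R)}N\Big)\le\frac{G_k}2 .
$$
This completes the induction. After $T$ phases, $-F(\alpha)\ge V_m-\epsilon G$. The other two inequalities follow from (2) and (3).

It remains to count operations. An outer update changes at most $2R$ coefficients, and an inner update changes at most two. For each changed coefficient, updating $g$ requires one column of $K_n$. Hence
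$$
|J|=O\big(m\Theta T\log(\Theta T)\big),
$$
and the number of kernel evaluations is at most $4TRNn=O\big(nm\Theta^2T^2\log(\Theta T)\big)$.

Within a cell, the largest $a_\Gamma(\eta)$ over eligible sets of size $r$ is the $r$th largest eligible $a_i(\eta/r)$. It is found by linear time selection, as is the smallest $b_\Gamma(\eta)$. By (C3), a search for both kinds of violation costs $O(nH\log(2R))$. There are $O(TRN)=\tilde O(m)$ searches. The algorithm stores only the cells and $\tilde O(1)$ vectors of length $n$. ∎

**Proof of Corollary 1.** Build the cells once, and put $\eta_*=\epsilon G/(\Theta n)$. Run Algorithm 1 with accuracy $\epsilon/(4\Theta n)$ for $m=1,2,4,\dots$, capped at $n$. Stop when the output has no violation at level $\eta_*$ between singletons.

At that point Lemma 4 applies with $J=[n]$, $R=1$ and $\beta=\hat\alpha$. It gives $F(\alpha)-F(\hat\alpha)\le\epsilon G$, and (2) gives the stated accuracy.

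If $m\ge s$, Theorem 1 gives $F(\alpha)-F(\hat\alpha)\le\eta_*/4$. Lemma 3 then rules out a violation at level $\eta_*$. The procedure thus stops with $m\le2s$, and the costs form a geometric sum. ∎

**Proof of Corollary 2.** Let $\ell_i$ be zero at $f(x_i)$ and infinite elsewhere. Then $\hat f=P_{[n]}f$ and $V(J)=\frac12\|P_Jf\|_{\mathcal H}^2$, so $G=1/2$ is admissible. Theorem 1 gives
$$
\|f_\alpha-P_{[n]}f\|_{\mathcal H}^2\le\|P_{[n]}f\|_{\mathcal H}^2-\max_{|J|\le m}\|P_Jf\|_{\mathcal H}^2+\epsilon .
$$
Add $\|f-P_{[n]}f\|_{\mathcal H}^2$ to both sides. ∎

**The choice of $G$.** Suppose that $\ell_i(y_i)=0$ for some $y\in[-1,1]^n$. Apply Theorem 2, with $A=[n]$, to the positive and negative parts of $\Phi^{-\nu}y$. This gives $V_n\le\frac12\|y\|_*^2\le2\Lambda n\Phi^{2\nu}$.

## E Auxiliary results

**Proof of Proposition 1.** We use the following consequence of the hypothesis; see [14, Section 2]. Let $A,B\subseteq\{0,1\}^d$, with $|B|=|A|^a$ and $d=\omega(\log|A|)$, and let $t\in\{2,\dots,d\}$. Deciding whether some pair in $A\times B$ has Hamming distance less than $t$ requires time $(|A||B|)^{1-o(1)}$.

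After sorting, we may assume that $A$ and $B$ are disjoint. Let $n=|A|+|B|$, and take $d$ of order $\log^2n$. Multiply all vectors by $\sigma=\lceil2\sqrt d\log(100n)\rceil$, and use $K(x,x')=e^{-|x-x'|}$. Set $y=0$ on $A$ and $y=1$ on $B$. Let $w$ be a power of two between $2ne^{-\sigma\sqrt t}$ and $4ne^{-\sigma\sqrt t}$.

Off-diagonal kernel entries are at most $(100n)^{-2}$, and $w\le1/100$. Consequently $K_n\succeq I/2$, and the solution on either $B$ or $A\cup B$ has coefficients in $[1/2,3/2]$ on $B$.

If there is no close pair, the solution on $B$ takes values in $[0,w]$ on $A$. It is then the full solution, so $\hat\alpha_A=0$ and $s\le n^a$.

If there is a close pair, its kernel entry is at least $e^{-\sigma\sqrt{t-1}}\ge100n\,e^{-\sigma\sqrt t}\ge25w$. The constraint at its endpoint in $A$ gives $w\ge25w/2-\|\hat\alpha_A\|_1$. Hence $\|\hat\alpha_A\|_1\ge11w$.

Accuracy $\epsilon=w/\sqrt{2n}$ ensures that $\|\alpha-\hat\alpha\|_1\le w$, which distinguishes the two cases. Moreover, $\log(1/\epsilon)=O(d\log n)$. Run the supposed algorithm, and report a close pair if it exceeds its time bound or returns $\|\alpha_A\|_1>5w$. This contradicts the stated lower bound. ∎

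**Radial kernels.** Suppose $K(x,x')=\int_0^\infty e^{-a|x-x'|^2}\mu(a)\,da$, where $\mu\ge0$ is integrable and $\mu(a)\asymp a^{-1-\nu}$ on $[1,\infty)$. Then $K$ dominates a multiple of $K^{(\nu)}$. With $r=|x-x'|$, we also have
$$
\|K_x-K_{x'}\|_{\mathcal H}^2\le2\int_0^\infty\min(1,ar^2)\mu(a)\,da=O\big(\min(1,r)^{2\nu}\big).
$$
Thus a multiple of $K$ satisfies Assumption 3. For the Matérn kernel, $\mu(a)=4^{-\nu}a^{-1-\nu}e^{-1/(4a)}/\Gamma(\nu)$, and $\nu=1/2$ gives the Laplace kernel. For $e^{-r^{2\nu}}$, the function $\mu$ is the one-sided $\nu$-stable density. It is positive, continuous, and asymptotic to a multiple of $a^{-1-\nu}$.

**Kernels on the sphere.** Suppose $K(x,x')=\sum_{j\ge0}k_j\langle x,x'\rangle^j$, with $k_j\asymp(j+1)^{-1-\nu}$. For $j\ge1$, the corresponding coefficient of $K^{(\nu)}$ is
$$
\int_1^\infty e^{-2a}\frac{(2a)^j}{j!}a^{-1-\nu}\,da\le\frac{2^\nu\,\Gamma(j-\nu)}{j!}=O(j^{-1-\nu}),
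$$
and its constant coefficient is finite. So $K$ dominates a multiple of $K^{(\nu)}$. The modulus of continuity follows from $1-z^j\le\min(2,j(1-z))$ on $[-1,1]$.

For a ReLU neural tangent kernel with at least two hidden layers, the asymptotics of Chen and Xu [20] give $k_j\asymp j^{-3/2}$ for large $j$. All its coefficients are also positive. Indeed, they dominate those of the first order arc-cosine kernel composed with itself at least once. The series of that arc-cosine kernel has nonnegative coefficients, positive constant and linear terms, and infinitely many positive terms. Hence a multiple of the neural tangent kernel satisfies Assumption 3 with $\nu=1/2$.
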